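# JDA: Statistical and Computational Limits of Two-Sample Inference in Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare two linear regressions with $n$ observations each, $p$ covariates, Gaussian noise, and Gaussian designs whose covariance matrices are unknown and well conditioned. Both coefficient vectors are $k$-sparse, with $k\log p$ at most a small multiple of $n$, and they differ in at most $s\le k/4$ coordinates. Coordinatewise methods such as GAP assume that $k$ is well below $\sqrt n$. We show that, for multiple testing, part of this restriction can be removed by unlimited computation.

We introduce joint debiasing with an allowance (JDA), which controls the bias of all small groups of coordinates at once. When $p\ge k^{2+\gamma}$ for a fixed $\gamma>0$, the minimax squared error for the difference has order $s\log p/n+(k\log p/n)^2$. The signal size needed to find $s$ differences with false discovery rate control has order $\sqrt{\log p/n}+k\log p/(n\sqrt s)$.

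The optimal method takes time exponential in $s$. Polynomial-time methods attain squared error $s\log p/n+\min\{s(k\log p/n)^2,\ k\log p/n\}$. Under the planted clique conjecture they cannot improve on this by any power of $k$, provided also that $s\to\infty$ and $n,p$ are polynomial in $k$. We also determine how both rates depend on the distance between the two design covariances. Under the same conjecture and dimension conditions, one-sample sparse regression has a polynomial statistical–computational gap in every $\ell_q$ loss with $2<q<\infty$, whenever $k\asymp n^\kappa$ with $1/2<\kappa<1$.

**Keywords:** covariate shift; debiased Lasso; false discovery rate; minimax rate; planted clique.

## 1 Introduction

Many studies ask which effects change between two populations. Often the response depends on many covariates in each population, while only a few of these effects differ. The problem then has two sparsity levels, one for the individual models and one for their difference.

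We formulate it as follows. Two independent samples satisfy
$$y_d=X_d\beta_d+\epsilon_d,\qquad d=1,2. \tag{1.1}$$
The $n$ rows of $X_d$ are independent $N(0,\Sigma_d)$ vectors in $\mathbb R^p$, and $\epsilon_d\sim N(0,\sigma_d^2I)$ is independent of $X_d$. All parameters are unknown. With $\delta=\beta_1-\beta_2$, we wish to estimate $\delta$ and to test
$$H_{0,j}:\delta_j=0\quad\text{vs.}\quad H_{1,j}:\delta_j\ne0,\qquad 1\le j\le p. \tag{1.2}$$

*Gene–environment interactions.* A polygenic trait may involve many markers, few of which interact with an exposure. The joint distribution of the markers may also differ between exposed and unexposed subjects.

*Transporting a regression model.* A model fitted at one site may need only a few corrections at another. These must be found even though the covariate distribution has shifted.

### 1.1 Multiple Comparisons with Two Sparsity Levels

Fix $M\ge2$ and let $0\le\rho\le M$. The parameter space $\Theta=\Theta(k,s,\rho)$ is defined by
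$$|\beta_d|_0\le k,\quad |\delta|_0\le s,\quad \|\Sigma_1-\Sigma_2\|\le\rho,\quad M^{-1}I\preceq\Sigma_d\preceq MI,\quad \sigma_d\le1 .$$
The choice $\rho=M$ leaves the covariate shift unrestricted. Let $\Theta_1(\Delta)\subset\Theta$ contain the parameters for which $\delta$ has at least $s/2$ nonzero entries, all of magnitude at least $\Delta$.

The false discovery rate (FDR) of a rule is the expected fraction of its rejections that are false. Its power $\Psi$ is the expected fraction of nonzero $\delta_j$ that it finds. Write
$$L=\log p,\qquad \lambda=\sqrt{L/n},\qquad a=kL/n .$$

Xia, Cai and Cai (2018) test (1.2) with bias-corrected coordinatewise statistics. The GAP procedure of Xia, Cai and Sun (2020) gains power by also using the sparsity of each $\beta_d$. With the usual Lasso rates, their conditions force $k=o(\sqrt n/L)$. This looks unavoidable, because a single coefficient cannot be estimated more accurately than $a$ when the covariance is unknown (Cai and Guo, 2017).

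FDR control, however, tolerates a small fraction of mistakes. What matters is how many coordinates can suffer an error of size $a$ at the same time.

### 1.2 JDA: Pooling the Bias across Coordinates

We show that the $k$ largest biases can be made to have Euclidean norm $O(a)$, the same order as the usual bound for one of them. For $1\le r\le s$, define
$$R_r=s\lambda^2+a\min\{\rho^2,\ sa/r\}. \tag{1.3}$$
Under the conditions of Section 3, our methods attain squared error $R_r$ and find differences of size $\sqrt{R_r/s}$, in time polynomial in $n$ and $p^r$. When $p\ge k^{2+\gamma}$, the rate $R_s$ is minimax. The rate $R_1$ is optimal in polynomial time up to a factor $k^{o(1)}$, assuming also the planted clique conjecture and the growth condition (A3). For unrestricted shift the rates are as follows.

| | Squared error for $\delta$ | Signal size for FDR control with high power |
|---|---|---|
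| All methods | $s\lambda^2+a^2$ | $\lambda+a/\sqrt s$ |
| Polynomial time | $s\lambda^2+\min(sa^2,a)$ | $\lambda+\min(a,\sqrt{a/s})$ |

Thus the ideal detection level $\lambda$ is attainable exactly when $k\lesssim\sqrt{ns/L}$. The polynomial-time rate reaches it only when $k\lesssim\sqrt{n/L}$ or $k\lesssim s$.

### 1.3 Our Contributions

Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Mitra and Zhang (2016) treat a prescribed group of coordinates. Thresholding the usual debiased estimates gives squared error $s\lambda^2+sa^2$, and subtracting two Lasso fits gives $a$. JDA strengthens the program of Javanmard and Montanari so that it covers all groups simultaneously, which removes the factor $s$ from $sa^2$.

Other ways around the sparsity restriction use additional structure. Examples are a known covariance or a very sparse inverse (Javanmard and Montanari, 2018), restrictions linking the two designs (Zhu and Bradic, 2016; Cho et al., 2024), and $p<2n$ (Gao and Wang, 2022). Formula (1.3) covers the whole range from equal to unrelated designs. Our statistical lower bound adapts the hidden-correlation arguments of Ren et al. (2015) and Cai and Guo (2017).

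The computational obstruction is related to those for sparse principal components and sparse canonical correlation (Berthet and Rigollet, 2013; Gao et al., 2017). The closest work is Xie and Huang (2026). They identify a computational barrier, tied to sparse canonical correlation, for testing one prescribed linear functional. Here the differing coordinates are unknown, and we reduce from the standard planted clique problem and match the bound with an algorithm.

Hardness results for estimating a sparse regression vector typically use ill-conditioned designs (Zhang et al., 2014; Buhai et al., 2024), or corrupted or mixed observations (Brennan and Bresler, 2020). In our hard instances all covariance eigenvalues lie in $[1/2,2]$, so the Lasso attains its usual $\ell_2$ rate in each regression separately.

### 1.4 Notation and Definitions

We write $|x|_q$ for the $\ell_q$ norm, $|x|_0$ for the support size, and $\|\cdot\|$ for the spectral norm. Let $|x|_{(r)}=\max_{|J|\le r}|x_J|_2$ and $\hat\Sigma_d=X_d^\top X_d/n$. The law $P_0$ has $\beta_d=0$, $\Sigma_d=I$ and $\sigma_d=1$, and $E_0$ is its expectation. Constants $c,C$, and those implicit in $\lesssim$, depend only on $M$ and $\gamma$ unless stated otherwise.

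### 1.5 Organization of the Paper

Section 2 describes JDA and Section 3 states the main theorems. Section 4 constructs the hard instances. Section 5 treats one-sample regression, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 JDA: Joint Debiasing with an Allowance

### 2.1 The JDA Procedure

The inputs are the FDR level $\alpha$, the sparsity bound $k$, and a group size $1\le r\le k$. The constants $C_0,\dots,C_4$ are sufficiently large and depend only on $M$. Define the finite set
$$\mathcal N_r=\{v\in r^{-1/2}\mathbb Z^p:\ |v|_0\le r,\ |v|_2\le2\}.$$

**Step 1 (Fitting).** Let $\hat\beta_d$ minimize $|y_d-X_db|_2^2/(2n)+C_0\lambda|b|_1$.

**Step 2 (Joint debiasing).** Using $X_d$ alone, find a $p\times p$ matrix $\Gamma_d$ such that
$$\max_{v\in\mathcal N_r}\big|(I-\Gamma_d\hat\Sigma_d)^\top v\big|_{(k)}\le C_1\sqrt a,\qquad \max_j(\Gamma_d\hat\Sigma_d\Gamma_d^\top)_{jj}\le4M. \tag{2.1}$$
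If none is found, set $\Gamma_d=0$. Put
$$\tilde\beta_d=\hat\beta_d+\frac{\Gamma_dX_d^\top(y_d-X_d\hat\beta_d)}n,\qquad T=\tilde\beta_1-\tilde\beta_2,\qquad \mathrm{se}_j^2=\frac1n\sum_{d=1}^2(\Gamma_d\hat\Sigma_d\Gamma_d^\top)_{jj}.$$

**Step 3 (Thresholding with an allowance).** Let $B=C_2a$ and $\Lambda=\sum_{i\le p}1/i$. Define $z_m$ by $P(|N(0,1)|>z_m)=\alpha m/(2p\Lambda)$, and set
$$\mathcal R(m)=\Big\{j:\ |T_j|>\mathrm{se}_j\,z_m+\frac{B}{\sqrt{\min(r,\alpha m/2)}}\Big\},\qquad 1\le m\le p. \tag{2.2}$$
Reject $\mathcal R(\hat m)$, where $\hat m$ is the largest $m$ with $|\mathcal R(m)|\ge m$. If there is no such $m$, reject nothing.

Step 3 is the rule of Benjamini and Yekutieli (2001) with an added allowance for bias. The allowance shrinks as the number of discoveries grows.

**Remark 1.** Problem (2.1) has at most $p^{2r}+p$ convex constraints, each computable in polynomial time. The proof shows that $\Sigma_d^{-1}$ satisfies them with a factor of two to spare, with high probability. One may also impose $|\Gamma_{d,ij}|\le2M$. The ellipsoid method then finds a solution in time polynomial in $n$ and $p^r$.

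### 2.2 A Variant for Similar Designs

When $\rho$ is small, the biases of the two samples nearly cancel. Fit the Lasso $\hat\beta'$ on one half of sample 2. Let $(X_2'',y_2'')$ be the other half, of size $n''$, and put
$$g=\frac{X_1^\top(y_1-X_1\hat\beta')}{n}-\frac{X_2''^\top(y_2''-X_2''\hat\beta')}{n''}.$$
Define
$$\check\delta\in\arg\min\big\{|b|_1:\ |\hat\Sigma_1b-g|_{(s)}\le C_3(\sqrt s\,\lambda+\rho\sqrt a)\big\}, \tag{2.3}$$
with $\check\delta=0$ if the program is infeasible. This is a Dantzig-type estimator (Candès and Tao, 2007), in the spirit of Cho et al. (2024).

For testing, apply Step 3 with $T=\check\delta$, $\mathrm{se}_j=0$, $r=p$ and $B=C_4(\sqrt s\,\lambda+\rho\sqrt a)$. This variant runs in polynomial time.

### 2.3 Some Insights on Why JDA Works

The bias of $\tilde\beta_d$ is $(I-\Gamma_d\hat\Sigma_d)(\hat\beta_d-\beta_d)$. The second factor is nearly $k$-sparse and has norm $O(\sqrt a)$.

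Ordinary debiasing bounds each entry of the first factor by $O(\lambda)$. This permits an $s\times k$ block whose entries all equal $\lambda$, and such a block has spectral norm $\sqrt{sa}$. Sampling noise alone produces blocks of norm only $O(\sqrt a)$, and (2.1) insists on that smaller value. Enforcing it means searching for a hidden block of aligned entries, which is the source of the computational difficulty.

## 3 Theoretical Properties of JDA

We use the following conditions.

**(A1) Sparsity:** $p\ge25$, $4\le4s\le k\le p$, and $kL\le c_0n$ for a sufficiently small $c_0=c_0(M)\le1$.

**(A2) Dimension:** $p\to\infty$ and $p\ge k^{2+\gamma}$ for a fixed $\gamma>0$.

**(A3) Growth:** $s\to\infty$ and $\log n+\log p=O(\log k)$.

**(PC) Planted clique conjecture:** Suppose $\limsup\log k/\log N<1/2$. Consider testing the random graph $G(N,1/2)$ against the same graph with a clique added on $k$ uniformly chosen vertices. For every sequence of randomized polynomial-time tests, the two error probabilities sum to at least $1-o(1)$.

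This form of (PC) is used by Brennan et al. (2018). As is customary, real arithmetic and normal sampling have unit cost; see Ma and Wu (2015) for discretization.

The first two theorems do not use the restrictions on $|\delta|_0$ and $\|\Sigma_1-\Sigma_2\|$.

**Theorem 1.** *Under (A1), for $1\le r\le k$ and $d=1,2$,*
$$\tilde\beta_d=\beta_d+\Gamma_dX_d^\top\epsilon_d/n+e_d,\qquad P\big(|e_d|_{(r)}>Ca\big)\le C/p,$$
*uniformly over $\Theta$.*

**Theorem 2.** *Under (A1), JDA has $\mathrm{FDR}\le\alpha+C/p$ uniformly over $\Theta$. Let $0<\eta\le1/2$ and $s_1=|\delta|_0\ge1$. If every nonzero $\delta_j$ satisfies*
$$|\delta_j|\ge C'\Big(\lambda+\frac a{\sqrt{\min(r,s_1)}}\Big),$$
*where $C'=C'(M,\alpha,\eta)$, then $\Psi\ge1-\eta-C/p$.*

With $r=k$, JDA therefore adapts to the number of differences. Choosing the better of JDA and its variant gives the rate (1.3).

**Theorem 3.** *Assume (A1), and let $1\le r\le s$ and $0<\eta\le1/2$. Given $(k,s,\rho)$, there are an estimator and a testing rule, computable in time polynomial in $n$ and $p^r$, such that*
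$$\sup_\Theta P\big(|\hat\delta-\delta|_2^2>CR_r\big)\le \frac Cp,\qquad \sup_\Theta\mathrm{FDR}\le\alpha+\frac Cp .$$
*Moreover, $\Psi\ge1-\eta-C/p$ on $\Theta_1(C'\sqrt{R_r/s})$, where $C'=C'(M,\alpha,\eta)$.*

We turn to lower bounds. Call $\Delta$ *out of reach* of a class of methods if every estimator and every testing rule in the class satisfy
$$\sup_\Theta P\Big(|\hat\delta-\delta|_2^2\ge\frac{s\Delta^2}8\Big)\ge\frac12-o(1),\qquad \inf_{\Theta_1(\Delta)}\Psi\le\sup_\Theta\mathrm{FDR}+o(1). \tag{3.1}$$
The second inequality says that, in the worst case, a level-$\alpha$ rule does no better than rejecting everything with probability $\alpha$.

**Theorem 4.** *Under (A1) and (A2), there is $c>0$ such that $\sqrt{cR_s/s}$ is out of reach of all methods.*

**Theorem 5.** *Under (A1)–(A3) and (PC), for every fixed $\eta>0$, $\sqrt{k^{-\eta}R_1/s}$ is out of reach of randomized polynomial-time methods.*

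The next result needs no conjecture. It matches the second term of $R_r$, for every $r$ and with its logarithmic factors, in the low-degree model of computation (Kunisky et al., 2019). Ding et al. (2024) study a similar tradeoff for sparse principal components.

**Theorem 6.** *Assume (A1), (A2) and $\rho>0$. There is $c>0$ with the following property. For each $1\le r\le s$ there is a prior $\pi$ on $\Theta_1(\Delta)$, where $s\Delta^2=c\,a\min(\rho^2,sa/r)$, such that*
$$|E_\pi f-E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$$
*uniformly over polynomials $f$ of the data with degree at most $crL$.*

**Remark 2.** The proofs show that even the global hypothesis $\beta_1=\beta_2$ cannot be tested at these separations. In the hard instances each row of $\Sigma_d^{-1}$ has at most $k$ nonzero entries. The lower bounds therefore persist under that additional assumption.

**Example 1.** Take $p=n^2$, $k\asymp n^{2/3}$, $s\asymp n^{1/3}$ and $\rho=M$. JDA controls the FDR and finds differences of size $n^{-1/2}$, up to logarithms. Under (PC), for any fixed $\eta>0$, no polynomial-time rule with FDR control has nontrivial worst-case power at size $n^{-1/3-\eta}$. This includes every polynomial-time way of grouping and weighting the hypotheses.

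## 4 Construction of the Hard Instances

### 4.1 A Collider Model

Let $S,K\subset\{1,\dots,p\}$ be disjoint, and put $u=\mathbf 1_S/\sqrt{|S|}$ and $v=\mathbf 1_K/\sqrt{|K|}$. To generate one observation, draw independent $y\sim N(0,1)$ and $z\sim N(0,I_p)$, and set
$$x=z+(by+\tau u^\top z)v\quad\text{in sample 1},\qquad x=z+by\,v\quad\text{in sample 2}. \tag{4.1}$$
The covariates in $S$ are marginally independent of $y$. They enter the first regression because they share the descendants $K$ with $y$.

**Proposition 1.** *If $0\le b,\tau\le1/2$, then (4.1) is an instance of (1.1) with*
$$\beta_1=\frac{b(v-\tau u)}{1+b^2},\qquad\beta_2=\frac{bv}{1+b^2},\qquad\sigma_d^2=\frac1{1+b^2}.$$
*The eigenvalues of $\Sigma_d$ lie in $[1/2,2]$, and $\|\Sigma_1-\Sigma_2\|\le2\tau$. The vector $\delta$ vanishes off $S$, and $\delta_j^2=\beta_{1,j}^2\ge b^2\tau^2/(2|S|)$ for $j\in S$.*

### 4.2 From a Graph to Two Regressions

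Fix $\eta>0$. Let $\varepsilon=\min(\gamma,\eta/3)$ and $N=\lceil k^{2+\varepsilon}\rceil\le p$. Given a graph on $\{1,\dots,N\}$, fix disjoint vertex sets $V_1,V_2,V_3$ with
$$|V_1|=N_1=\lfloor3sN/(4k)\rfloor,\qquad|V_2|=|V_3|=\lfloor N/4\rfloor .$$
The Gaussianization in Step 1 and the cloning in Step 2 follow Ma and Wu (2015) and Brennan et al. (2018).

**Step 1. Gaussianization.** Let $\mu=1/\log N$ and let $\phi$ be the standard normal density. Put $f_1(x)=\phi(x-\mu)$ if $|x-\mu/2|\le1/(2\mu)$, and $f_1(x)=\phi(x)$ otherwise. Put $f_0=2\phi-f_1$. For $i\in V_1\cup V_3$ and $j\in V_2$, independently draw $W_{ij}$ from $f_1$ if $ij$ is an edge, and from $f_0$ if it is not.

**Step 2. Pooling and cloning.** Let $w=|V_3|^{-1/2}\sum_{i\in V_3}W_{i\cdot}$. Draw an independent standard normal row vector $w'$. Set $w_1=(w+w')/\sqrt2$ and $w_2=(w-w')/\sqrt2$. Let $W^{(1)}$ consist of the rows $W_{i\cdot}$, $i\in V_1$, followed by $w_1$. Let $W^{(2)}=w_2$.

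**Step 3. Generating the samples.** Fill $y_1$, $y_2$ and all columns of $X_1,X_2$ outside $V_2$ with independent $N(0,1)$ entries. Let $A$ be the columns of $X_1$ in $V_1$, and set
$$t=\min\Big\{\frac1{4\sqrt{n+N_1}},\ \frac{\rho}{2M\sqrt{sk}}\Big\},\qquad H_1=\Big[tA,\ \frac{y_1}{4\sqrt n}\Big],\qquad H_2=\frac{y_2}{4\sqrt n}.$$
If some $\|H_d\|\ge1$, output zeros. Otherwise let $F_d$ be the Cholesky factor of $I-H_dH_d^\top$. Fill the columns of $X_d$ in $V_2$ with
$$H_dW^{(d)}+F_dG_d, \tag{4.2}$$
where $G_1,G_2$ are fresh standard normal matrices.

**Proposition 2.** *Assume (A1)–(A3) and $\rho>0$. The construction takes time polynomial in $N$. Up to $o(1)$ in total variation, it maps $G(N,1/2)$ to $P_0$. To the same accuracy, it maps the graph with a planted $k$-clique to a mixture of models (4.1) in $\Theta_1(\Delta)$, where*
$$s\Delta^2=k^{-\eta}\,a\min(\rho^2,sa).$$

## 5 A Consequence for One-Sample Regression

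Consider estimating $\beta_1$ from sample 1 alone, under the restrictions that $\Theta$ places on $\beta_1,\Sigma_1,\sigma_1$. For $2\le q\le\infty$, put
$$\psi_q=k^{1/q}\lambda+a,\qquad\psi_q^*=k^{1/q}\lambda+a^{1-1/q}.$$
The term $k^{1/q}\lambda$ is the classical rate, attained for $q>2$ under stronger design conditions (Ye and Zhang, 2010).

**Theorem 7.** *Assume (A1) with $s=1$, and (A2).*

1. *Some estimator has $\ell_q$ error at most $C\psi_q$, and some polynomial-time estimator has error at most $C\psi_q^*$, each with probability at least $1-C/p$.*
2. *Every estimator has error at least $c\psi_q$ with worst-case probability at least $1/2-o(1)$.*
3. *Suppose also that (PC) holds and $\log n+\log p=O(\log k)$. For each fixed $\eta>0$, every randomized polynomial-time estimator has error at least $k^{-\eta}\psi_q^*$ with worst-case probability at least $1/2-o(1)$.*

The two rates agree at $q=2$ and at $q=\infty$. For every $q$ in between, their ratio is a positive power of $n$, up to logarithms, when $k\asymp n^\kappa$ with $1/2<\kappa<1$ and $p$ is polynomial in $n$.

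## 6 Discussion

The second term of (1.3) is a product. One factor is the squared error in learning the shared coefficients. The other is the squared size of the covariate shift that can remain undetected. More computation reduces the second factor from $\min(\rho^2,sa)$ to $\min(\rho^2,a)$.

Our results concern rates. The constants are not tuned for practice, and we report no numerical study. The methods require bounds on $k$, the eigenvalues and the noise level, and Theorem 3 also uses $s$ and $\rho$. The lower bounds do not cover $p\lesssim k^2$. Auxiliary weighting as in GAP cannot improve the minimax rate, but it may improve constants and power on particular instances. Combining it with joint debiasing remains open.

## Appendix: Proofs

### A.1 Technical Lemmas

We use Bernstein's inequality in the following form (Vershynin, 2018, Chapter 2). Let $Y$ be a sum of at most $2n$ independent terms. Suppose each term is a product of two centered jointly normal variables whose standard deviations have product at most $\omega$. Then, for $x>0$ and $\ell\ge1$,
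$$P\{|Y-EY|>C\omega(\sqrt{nx}+x)\}\le2e^{-x},\qquad\|Y-EY\|_{L^\ell}\le C\omega(\sqrt{n\ell}+\ell). \tag{A.1}$$

The first lemma is standard. It combines Raskutti et al. (2010, Theorem 1) with the Lasso analysis of Bickel et al. (2009).

**Lemma 1.** *Under (A1), the following hold for either sample, or half of it, with probability at least $1-C/p$. First, $h^\top\hat\Sigma h\ge c|h|_2^2$ whenever $|h|_1\le4\sqrt k|h|_2$. Second,*
$$|\hat\beta-\beta|_2+|\hat\beta-\beta|_1/\sqrt k\le C\sqrt a .$$

**Lemma 2.** *Let $x,h\in\mathbb R^p$, $1\le r\le p$ and $p\ge25$.*

*(a) $|x^\top h|\le|x|_{(r)}(|h|_2+|h|_1/\sqrt r)$.*

*(b) $|x|_{(r)}\le2\max_{v\in\mathcal N_r}v^\top x$, and $|\mathcal N_r|\le p^{2r}$.*

*(c) If $|x|_{(r)}\le B$ and $0<t\le r$, fewer than $t$ coordinates satisfy $|x_j|>B/\sqrt t$.*

*(d) Let $x'$ keep the $r$ largest entries of $x$ in magnitude and set the others to zero. If $|h|_0\le r$, then $|x'-h|_q\le3\max_{|J|\le r}|(x-h)_J|_q$ for $1\le q\le\infty$.*

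*Proof.* Let $J$ index the $r$ largest entries of $x$ in magnitude.

(a) Apply Cauchy–Schwarz on $J$, and use $|x_j|\le|x|_{(r)}/\sqrt r$ off $J$.

(b) For $x\ne0$, round $x_J/|x_J|_2$ to the grid. The rounding error has norm at most $1/2$, so the resulting $v\in\mathcal N_r$ satisfies $v^\top x\ge|x_J|_2/2$. There are at most $p^r$ supports of size $r$, and at most $4\sqrt r+1\le p$ values per coordinate.

(c) Otherwise $\lceil t\rceil\le r$ coordinates would have sum of squares greater than $B^2$.

(d) Let $S$ be the support of $h$. Since $|S\setminus J|\le|J\setminus S|$, we have $|x_{S\setminus J}|_q\le|x_{J\setminus S}|_q=|(x-h)_{J\setminus S}|_q$. Now use
$$|x'-h|_q\le|(x-h)_J|_q+|(x-h)_{S\setminus J}|_q+|x_{S\setminus J}|_q.\qquad∎$$

**Lemma 3.** *Suppose $T=\delta+\xi+e$, where $|\xi_j|\le\mathrm{se}_j|Z_j|$ for standard normal $Z_j$ with arbitrary dependence. Suppose also that $\mathrm{se}_j\le C/\sqrt n$ and $P(|e|_{(r)}>B)\le C/p$. Then rule (2.2) has $\mathrm{FDR}\le\alpha+C/p$.*

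*Let $0<\eta\le1/2$ and $s_1=|\delta|_0\ge1$. If all nonzero $|\delta_j|$ are at least $C'\{\lambda+B/\sqrt{\min(r,s_1)}\}$, with $C'=C'(M,\alpha,\eta)$, then $\Psi\ge1-\eta-C/p$.*

*Proof.* Suppose $|e|_{(r)}\le B$ and the rule rejects something. By Lemma 2(c), fewer than $\alpha\hat m/2$ of the $|e_j|$ exceed the allowance at $\hat m$. Every other rejected null has $|Z_j|>z_{\hat m}$. There are at least $\hat m$ rejections, so the false discovery proportion is at most
$$\frac\alpha2+\sum_{j=1}^p\frac{\mathbf 1\{|Z_j|>z_{\hat m}\}}{\hat m}\le\frac\alpha2+\sum_{j=1}^p\sum_{m=1}^p\frac{\mathbf 1\{z_m<|Z_j|\le z_{m-1}\}}m,$$
where $z_0=\infty$. Each event in the double sum has probability $\alpha/(2p\Lambda)$, so that sum has expectation $\alpha/2$. This proves the FDR bound.

For power, work also on the event $\max_j|Z_j|\le2\sqrt L$, which fails with probability at most $2/p$. By Lemma 2(c), more than $(1-\eta)s_1$ signals have $|e_j|\le B/\sqrt{\min(r,\eta s_1)}$. Their number is at least $m_0=\lceil s_1/2\rceil$. They all lie in $\mathcal R(m_0)$ if
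$$|\delta_j|>\mathrm{se}_j(2\sqrt L+z_1)+\frac B{\sqrt{\min(r,\eta s_1)}}+\frac B{\sqrt{\min(r,\alpha s_1/4)}}.$$
This holds for large $C'$, since $z_1\le\sqrt{2\log(4p\Lambda/\alpha)}$. Hence $\hat m\ge m_0$. The sets $\mathcal R(m)$ increase with $m$, so all these signals are rejected. ∎

**Lemma 4.** *Assume (A2) and put $\gamma_0=\gamma/(4+2\gamma)$. Let $J$ be the size of the intersection of two independent uniform $m$-subsets of a set with $p'\ge p/3$ elements, where $m\le k$. Then $Ep^{xJ}\to1$, uniformly in $m$ and $0\le x\le\gamma_0$.*

*Proof.* Compare with sampling with replacement (Hoeffding, 1963, Theorem 4). Since $m^2\le p^{1-2\gamma_0}$,
$$1\le Ep^{xJ}\le(1+mp^x/p')^m\le\exp(3p^{-\gamma_0}).\qquad∎$$

**Lemma 5.** *Let $\pi$ be a prior on $\Theta_1(\Delta)$, with mixture law $P_\pi$. If every test of $P_0$ against $P_\pi$ has error sum at least $1-o(1)$, then $\Delta$ is out of reach of all methods. The same holds with tests and methods both restricted to polynomial time.*

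*Proof.* Given an estimator, reject $P_0$ when $|\hat\delta|_2\ge\Delta\sqrt{s/8}$. On $\Theta_1(\Delta)$ we have $|\delta|_2\ge2\Delta\sqrt{s/8}$. Either testing error therefore implies $|\hat\delta-\delta|_2^2\ge s\Delta^2/8$, which gives the first part of (3.1).

Given a multiple testing rule, reject $P_0$ when it makes any discovery. Under $P_0$ this has probability equal to the FDR. Under an alternative it has probability at least $\Psi$. This gives the second part. ∎

### A.2 Proof of Theorem 1

Drop the index $d$ and let $\Omega=\Sigma^{-1}$. Substituting $y=X\beta+\epsilon$ gives the decomposition, with $e=(I-\Gamma\hat\Sigma)(\hat\beta-\beta)$.

**Step 1: feasibility.** For $v\in\mathcal N_r$ and $w\in\mathcal N_k$,
$$v^\top(I-\Omega\hat\Sigma)w=v^\top w-\frac1n\sum_{i=1}^n(v^\top\Omega x_i)(x_i^\top w).$$
Each product has mean $v^\top w$, and its factors have standard deviations at most $2\sqrt M$. Apply (A.1) with $x=5kL$ and take a union bound over at most $p^{4k}$ pairs. Since $a\le1$, all these quantities are at most $C\sqrt a$ in magnitude, except with probability $2p^{-k}$.

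By Lemma 2(b), $\Omega$ then satisfies the first constraint in (2.1) with constant $C_1/2$. Also, $(\Omega\hat\Sigma\Omega)_{jj}$ is distributed as $\Omega_{jj}\chi_n^2/n$. These entries are all at most $2M$, except with probability $pe^{-cn}\le1/p$.

**Step 2: the bias.** Let $\Gamma$ be any solution of (2.1), and let $h=\hat\beta-\beta$. Lemma 2(a), Lemma 2(b) and Lemma 1 give
$$|e|_{(r)}\le2\max_{v\in\mathcal N_r}\big|(I-\Gamma\hat\Sigma)^\top v\big|_{(k)}\Big(|h|_2+\frac{|h|_1}{\sqrt k}\Big)\le Ca.\qquad∎$$

### A.3 Proofs of Theorems 2 and 3

Write $T=\delta+\xi+e$, with $e=e_1-e_2$ and $\xi=(\Gamma_1X_1^\top\epsilon_1-\Gamma_2X_2^\top\epsilon_2)/n$. The matrices $\Gamma_d$ depend only on the designs. Given the designs, $\xi_j$ is therefore centered normal with variance at most $\mathrm{se}_j^2\le8M/n$. Theorem 1 and Lemma 3 prove Theorem 2.

For Theorem 3 we distinguish two cases.

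**Case 1: $\rho^2\ge sa/r$.** Here $R_r=s\lambda^2+sa^2/r$. With probability at least $1-C/p$,
$$|\xi|_\infty\le C\lambda,\qquad|e|_{(s)}^2\le(s/r)|e|_{(r)}^2\le Csa^2/r.$$
By Lemma 2(d), keeping the $s$ largest entries of $T$ gives squared error at most $CR_r$. The testing claims follow from Theorem 2, because $s_1\ge s/2\ge r/2$ on $\Theta_1$.

**Case 2: $\rho^2<sa/r$.** Here $R_r=s\lambda^2+a\rho^2$. Put $h=\beta_2-\hat\beta'$ and condition on the half-sample that determines it. By Lemma 1 we may assume $|h|_2\le C\sqrt a$. Now
$$g-\hat\Sigma_1\delta=\frac{X_1^\top(X_1h+\epsilon_1)}n-\frac{X_2''^\top(X_2''h+\epsilon_2'')}{n''}.$$
Its conditional mean is $(\Sigma_1-\Sigma_2)h$, which has norm at most $C\rho\sqrt a$. By (A.1), all coordinates lie within $C\lambda$ of their means with probability at least $1-C/p$. Hence $\delta$ is feasible in (2.3).

Let $f=\check\delta-\delta$. Since $|\check\delta|_1\le|\delta|_1$, we have $|f|_1\le2\sqrt s|f|_2$. Both vectors are feasible, so Lemmas 1 and 2(a) give
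$$c|f|_2^2\le f^\top\hat\Sigma_1f\le3|\hat\Sigma_1f|_{(s)}|f|_2\le6C_3(\sqrt s\,\lambda+\rho\sqrt a)|f|_2 .$$
This proves the estimation bound. Lemma 3 with $\xi=0$, $e=f$ and $r=p$ proves the testing claims. ∎

### A.4 Proof of Proposition 1

In sample 1, $(v-\tau u)^\top x=by+v^\top z$. The component of $x$ orthogonal to $v$ equals that of $z$, and it is independent of $(y,v^\top z)$. Together these two quantities determine $x$. Therefore
$$y\mid x\sim N\Big(\frac{b\,(v-\tau u)^\top x}{1+b^2},\ \frac1{1+b^2}\Big).$$
Sample 2 is the case $\tau=0$. Direct calculation gives
$$\Sigma_2=I+b^2vv^\top,\qquad\Sigma_1=\Sigma_2+\tau(uv^\top+vu^\top)+\tau^2vv^\top .$$
The remaining claims follow from $\|uv^\top+vu^\top\|=1$ and $(1+b^2)^2\le2$. ∎

### A.5 Proof of Theorem 4

Split the coordinates into two halves. Let $K$ be a uniform $m$-subset of the second half. In both constructions below, the second-half columns of the stacked designs equal $\zeta v^\top$ plus independent standard normal noise. The vector $\zeta\in\mathbb R^{2n}$ is a function of the remaining data, whose law is the same as under $P_0$.

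Conditionally on the remaining data, the likelihood ratio has second moment $E\exp(|\zeta|_2^2J/m)$ under $P_0$, with $J$ as in Lemma 4. Thus $P_\pi$ and $P_0$ are $o(1)$ apart in total variation provided that
$$P(|\zeta|_2^2\le\gamma_0mL)\to1. \tag{A.2}$$
Let $c_1=\gamma_0/16$. Note that $n\to\infty$ under (A1) and (A2).

**The term $s\lambda^2$.** Take $m=s$ and $b^2=c_1m\lambda^2$. Generate $x=z+by\,v$ in sample 1 and $x=z-by\,v$ in sample 2. The calculation in A.4 gives $\Sigma_1=\Sigma_2$ and $\beta_1=-\beta_2=bv/(1+b^2)$. These parameters lie in $\Theta_1(\sqrt{c_1}\lambda)$. Here $\zeta=(by_1,-by_2)$, and $|\zeta|_2^2\le4nb^2=4c_1mL$ with probability tending to one. So (A.2) holds.

**The term $a\min(\rho^2,a)$.** We may assume $\rho>0$. Use (4.1) with a fixed $s$-subset $S$ of the first half, and
$$m=\lceil k/2\rceil,\qquad b^2=c_1a,\qquad\tau^2=c_1\min(\rho^2/M^2,a).$$
Since $s+m\le k$, Proposition 1 places these parameters in $\Theta_1(\Delta)$ with $s\Delta^2=b^2\tau^2/2\gtrsim a\min(\rho^2,a)$. Here $\zeta=(by_1+\tau X_1u,\ by_2)$ has independent centered normal entries of variance at most $2c_1a$. With probability tending to one, $|\zeta|_2^2\le8c_1kL\le\gamma_0mL$. So (A.2) holds again.

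Choose the construction corresponding to the larger term and apply Lemma 5. ∎

### A.6 Proofs of Proposition 2 and Theorem 5

**Step 1: the Gaussian matrix.** The interval defining $f_1$ is symmetric about $\mu/2$. It has the same mass under $N(0,1)$ and $N(\mu,1)$, so $f_1$ is a density. On that interval $f_1/\phi=e^{\mu(x-\mu/2)}\le e^{1/2}<2$, so $f_0$ is also a density.

Both can be sampled by rejection from $\phi$ with acceptance probability $1/2$. Stopping after $N$ attempts per entry changes the joint law by $o(1)$. By (A3), the whole construction takes time polynomial in $N$.

A fair edge indicator becomes exactly $N(0,1)$. A clique edge becomes a draw from $f_1$, which is within $Ce^{-c\log^2N}$ of $N(\mu,1)$ in total variation. There are at most $k^2$ clique edges, so we may replace $f_1$ by $N(\mu,1)$ on them at a total cost of $o(1)$.

**Step 2: the location of the clique.** Condition on the clique $\mathcal C$. Put $S=\mathcal C\cap V_1$, $K=\mathcal C\cap V_2$ and $k_3=|\mathcal C\cap V_3|$. Then $W^{(1)}$ and $W^{(2)}$ have jointly independent normal entries of variance one. The rows indexed by $V_1$ have mean $\mu\mathbf 1_S\mathbf 1_K^\top$. Both $w_1$ and $w_2$ have mean $\nu\mathbf 1_K^\top$, where $\nu=\mu k_3/\sqrt{2|V_3|}$. Without a planted clique all means are zero.

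The three intersection sizes are hypergeometric, so their variances are at most their means. Since $s\to\infty$, Chebyshev's inequality shows that, with probability tending to one,
$$s/2\le|S|\le s,\qquad|K|\ge k/5,\qquad k_3\ge k/5. \tag{A.3}$$
Also, $|S|+|K|\le k$ always holds.

**Step 3: the law of the output.** Except with probability $Ce^{-cn}$, we have $\|A\|\le2\sqrt{n+N_1}$ and $|y_d|_2\le2\sqrt n$. On this event $\|H_d\|^2\le1/2$.

Condition on the variables drawn at the start of Step 3 of the construction. The noise in (4.2) then has independent columns with covariance $H_dH_d^\top+F_dF_d^\top=I$, and it is independent between the samples. The conditional means in the two samples are
$$\Big(t\mu A\mathbf 1_S+\frac{\nu y_1}{4\sqrt n}\Big)\mathbf 1_K^\top\qquad\text{and}\qquad\frac{\nu y_2}{4\sqrt n}\mathbf 1_K^\top .$$
Up to the exceptional event, the output therefore has law $P_0$ when there is no planted clique. With a planted clique it follows (4.1), with
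$$\tau=t\mu\sqrt{|S||K|},\qquad b=\frac{\nu\sqrt{|K|}}{4\sqrt n}.$$

**Step 4: the size of the difference.** We have $\tau\le\rho/(2M)\le1/2$. Also $b\to0$, because $\nu\lesssim k/\sqrt N\to0$ and $k\le n$. By Proposition 1, the parameters lie in $\Theta$ on the event (A.3).

Since $sk/N_1\ge k^2/N\gtrsim k^{-\varepsilon}$, on that event
$$b^2\gtrsim\mu^2k^{-\varepsilon}\frac kn,\qquad\tau^2\gtrsim\mu^2\min\Big\{\frac{sk}{n+N_1},\frac{\rho^2}{M^2}\Big\}\gtrsim\mu^2k^{-\varepsilon}\min\Big(\frac{sk}n,\rho^2\Big).$$
Using $\mu\ge1/L$, we obtain for $j\in S$
$$s\delta_j^2\ge b^2\tau^2/2\gtrsim L^{-6}k^{-2\varepsilon}\,a\min(\rho^2,sa).$$
Now $L=O(\log k)$ and $2\varepsilon<\eta$. Hence $s\delta_j^2\ge k^{-\eta}a\min(\rho^2,sa)$ for large $k$. This proves Proposition 2.

**Step 5: conclusion.** Put $U=a\min(\rho^2,sa)$, so that $R_1=s\lambda^2+U$. Passing to subsequences, we may assume that either $U\le s\lambda^2$ throughout or $U>s\lambda^2$ throughout.

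In the first case $R_1\le2R_s$, and Theorem 4 gives the result. In the second case $U>R_1/2$, and we apply Proposition 2 with $\eta/2$. For large $k$ the resulting mixture is supported on $\Theta_1(\sqrt{k^{-\eta}R_1/s})$.

Any polynomial-time test of $P_0$ against this mixture yields a planted clique test with the same error sum, up to $o(1)$. Since $\log k/\log N\to1/(2+\varepsilon)<1/2$, (PC) forces that sum to be at least $1-o(1)$. Lemma 5 completes the proof. ∎

### A.7 Proof of Theorem 6

Use (4.1) with $S$ a uniform $s$-subset of the first half of the coordinates. Let $K$ be an independent uniform $m$-subset of the second half, where $m=\lceil k/2\rceil$. For a small constant $c_2\le1/4$, set
$$b^2=c_2a,\qquad\tau^2=c_2\min(\rho^2/M^2,\ sa/r),\qquad D=\lfloor c_2rL\rfloor\le n.$$
By Proposition 1, this prior is supported on the required set with $c=c_2^2/(2M^2)$.

Condition on all data except the second-half columns. Those columns form an additive Gaussian model with mean $\zeta v^\top$, where $\zeta=(by_1+\tau X_1u,\ by_2)$. For such a model with random mean $\theta$, the projection of the likelihood ratio onto Hermite degrees $1,\dots,D$ has squared norm $\sum_{\ell=1}^DE\langle\theta,\theta'\rangle^\ell/\ell!$. Here $\theta'$ is an independent copy of $\theta$ (Kunisky et al., 2019, Theorem 2.6).

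Apply this formula conditionally and then use Cauchy–Schwarz. For $f$ of degree at most $D$,
$$|E_\pi f-E_0f|^2\le\mathrm{Var}_0(f)\sum_{\ell=1}^D\frac{E\{(J/m)\,\zeta^\top\zeta'\}^\ell}{\ell!}. \tag{A.4}$$
Here $(S',K')$ is an independent copy of $(S,K)$, and $J=|K\cap K'|$. The vector $\zeta'$ uses $S'$ and the same conditioning data. Put $I_0=|S\cap S'|$.

Given the four sets, $\zeta^\top\zeta'$ has mean $n(2b^2+\tau^2I_0/s)\le c_2kL(2+I_0/r)$. By (A.1), its centered $L^\ell$ norm is at most $C(b^2+\tau^2)\sqrt{nD}$ for $\ell\le D$. Moreover,
$$b^2\sqrt{nD}\le c_2kL,\qquad\tau^4nD\le c_2^2\,\frac{sa}r\,nrL\le c_2^2k^2L^2 .$$
The conditional $L^\ell$ norm of $(J/m)\zeta^\top\zeta'$ is therefore at most $Cc_2LJ(1+I_0/r)$.

Since $(1+I_0/r)^D\le p^{c_2I_0}$, and $I_0$ and $J$ are independent, the sum in (A.4) is at most
$$Ep^{c_2I_0}\cdot\big(Ep^{Cc_2J}-1\big).$$
For small $c_2$ this tends to zero by Lemma 4. ∎

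### A.8 Proof of Theorem 7

**Part 1.** Use $r=k$ and keep the $k$ largest entries of $\tilde\beta_1$. With probability at least $1-C/p$, the Gaussian term in Theorem 1 has $\ell_\infty$ norm at most $C\lambda$. Since $q\ge2$, Lemma 2(d) bounds the error by $C(k^{1/q}\lambda+|e_1|_{(k)})\le C\psi_q$.

For the polynomial-time estimator use $r=1$. With the same probability, $\beta_1$ lies in the $\ell_\infty$ ball of radius $C(\lambda+a)$ around $\tilde\beta_1$. Project the Lasso onto this ball. The resulting error $f$ satisfies $|f|_2\le C\sqrt a$ and $|f|_\infty\le C(\lambda+a)$. Hence
$$|f|_q\le|f|_2^{2/q}|f|_\infty^{1-2/q}\le C\psi_q^*.$$

**Part 2.** The first construction in A.5 remains valid with $m=k$, and gives $|\beta_1|_q\gtrsim k^{1/q}\lambda$. The second, with $s=1$ and $\rho=M$, gives $|\beta_1|_q\gtrsim a$. In both, the mixture law of sample 1 is within $o(1)$ of the law with $\beta_1=0$. Threshold the $\ell_q$ norm of the estimator, as in Lemma 5.

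**Part 3.** Note that $a^{1-1/q}=k^{1/q}\lambda\,(ka)^{1/2-1/q}$. Again we pass to subsequences. If $k^2<8n$, then $\psi_q^*\lesssim\sqrt L\,\psi_q$, and Part 2 suffices.

If $k^2\ge8n$, then $\psi_q^*\le2a^{1-1/q}$. Take $\rho=M$ and $s=\lceil n/k\rceil$. Then $s\to\infty$, $s\le k/4$ for large $k$, and $1\le sa\le2L$. Proposition 2 produces instances in which at least $s/2$ entries of $\beta_1$ have magnitude at least $k^{-\eta/2}\sqrt{a/s}$. Thus
$$|\beta_1|_q\gtrsim k^{-\eta/2}L^{-1/2}a^{1-1/q},$$
which exceeds $2k^{-\eta}\psi_q^*$ for large $k$. Declare a clique when the estimator has $\ell_q$ norm at least $k^{-\eta}\psi_q^*$. If the claim failed, this test would have error sum bounded below one along a subsequence, contradicting (PC). ∎
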